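# The Symmetric Property of Oettli and Yamasaki without Dual Programs

Claude

*Autonomous unpublished manuscript*

We work in the setting of Oettli and Yamasaki [8]. Thus $(X,\tilde X)$ and $(Y,\tilde Y)$ are dual pairs of real linear spaces, with topologies compatible with the pairings $\langle\cdot,\cdot\rangle$. The continuous linear maps $A:X\to\tilde Y$ and $A^*:Y\to\tilde X$ satisfy $\langle Ax,y\rangle=\langle A^*y,x\rangle$. All cones are nonempty, closed and convex. For a cone $\alpha\subseteq X$ we write
$$\alpha^+:=\{\xi\in\tilde X\mid \langle\xi,x\rangle\ge0\ \text{ for all } x\in\alpha\},$$
and similarly in the other three spaces.

The data are cones $P\subseteq X$ and $Q\subseteq Y$, points $f\in\operatorname{int}P^+$ and $g\in\operatorname{int}Q^+$, a family $\mathcal P$ of nonzero cones contained in $P$, and a family $\mathcal Q$ of nonzero cones contained in $Q$. Each pair $\alpha\in\mathcal P$, $\beta\in\mathcal Q$ gives two programs:
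$$M(\alpha,\beta):=\sup\{\langle f,x\rangle\mid x\in\alpha,\ Ax+g\in\beta^+\},\tag{1}$$
$$\check M(\alpha,\beta):=\sup\{\langle g,y\rangle\mid y\in\beta,\ A^*y+f\in\alpha^+\}.\tag{2}$$
Let $M(\mathcal P,\mathcal Q)$ and $\check M(\mathcal P,\mathcal Q)$ be the suprema of (1) and (2) over all such pairs.

The main theorem of [8], Theorem 1 there, asserts that $M(\mathcal P,\mathcal Q)=\check M(\mathcal P,\mathcal Q)$ under four conditions. Two of them concern the families:

(A.1) If $\alpha\in\mathcal P$ and $\xi\in-\alpha^+$ vanishes at some nonzero point of $\alpha$, then $\xi\in\tilde\alpha^+$ for some $\tilde\alpha\in\mathcal P$.

(A.2) If $\beta\in\mathcal Q$ and $\eta\in-\beta^+$ vanishes at some nonzero point of $\beta$, then $\eta\in\tilde\beta^+$ for some $\tilde\beta\in\mathcal Q$.

The other two, (B.1) and (B.2), require every program (1), respectively (2), and its linear programming dual to have optimal solutions and equal values. We shall prove the equality from (A.1) and (A.2) alone, using neither dual programs nor optimal solutions.

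Our only tool is the textbook description of the interior of a polar cone. For $\alpha\in\mathcal P$,
$$\xi\in\operatorname{int}\alpha^+\iff\langle\xi,x\rangle>0\ \text{ for all } x\in\alpha\setminus\{0\},\tag{3}$$
and likewise for $\beta\in\mathcal Q$. We recall the reason. A nonzero linear functional has no minimum at an interior point, which gives "$\Rightarrow$". Conversely, $\alpha^+$ is convex and has $f$ in its interior. So if $\xi\notin\operatorname{int}\alpha^+$, the separation theorem [9, II.9.1] gives $x\ne0$ with $\langle\xi,x\rangle\le\langle\xi',x\rangle$ for all $\xi'\in\alpha^+$. As $\alpha^+$ is a cone, $\langle\xi,x\rangle\le0$ and $x\in(\alpha^+)^+$, and $(\alpha^+)^+=\alpha$ by the bipolar theorem [9, IV.1.5].

**Lemma 1.** *Assume* (A.1). *If $\alpha\in\mathcal P$ and $\xi\in\tilde X$ is nonnegative at some nonzero point of $\alpha$, then $\xi\in\tilde\alpha^+$ for some $\tilde\alpha\in\mathcal P$.*

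Proof: The point $-f$ is interior to the closed cone $-\alpha^+$, and by (3) the point $\xi$ is not. So the segment joining them contains a boundary point $\zeta=s\xi-(1-s)f$ of $-\alpha^+$, with $0<s\le1$. By (3) again, $\zeta$ vanishes at some nonzero point of $\alpha$, and (A.1) gives $\zeta\in\tilde\alpha^+$ for some $\tilde\alpha\in\mathcal P$. Since $f\in\tilde\alpha^+$, also $s\xi=\zeta+(1-s)f\in\tilde\alpha^+$. q.e.d.

**Theorem 1.** *Assume* (A.1) *and* (A.2). *As $(\alpha,\beta)$ runs over $\mathcal P\times\mathcal Q$, the feasible points of* (1) *and those of* (2) *yield the same set of objective values. In particular $M(\mathcal P,\mathcal Q)=\check M(\mathcal P,\mathcal Q)$, the value $+\infty$ being allowed.*

Proof: The point $0$ is feasible in both programs and has value $0$. Let $x\neq0$ be feasible for (1) with cones $\alpha,\beta$. Take any nonzero $y\in\beta$, scaled so that $\langle g,y\rangle=\langle f,x\rangle$; both numbers are positive by (3). Then
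$$\langle A^*y+f,x\rangle=\langle Ax+g,y\rangle\ge0.\tag{4}$$
By Lemma 1, $A^*y+f\in\tilde\alpha^+$ for some $\tilde\alpha\in\mathcal P$. Thus $y$ is feasible for (2) with cones $\tilde\alpha,\beta$, and has the same value as $x$. The converse follows on exchanging $(X,A,f,\mathcal P)$ with $(Y,A^*,g,\mathcal Q)$. q.e.d.

This proves the theorem of [8]. As a by-product, the common value has a formula in which the symmetry is visible. Put
$$S:=\Big\{x\in\bigcup_{\alpha\in\mathcal P}\alpha\ \Big|\ \langle f,x\rangle=1\Big\},\qquad T:=\Big\{y\in\bigcup_{\beta\in\mathcal Q}\beta\ \Big|\ \langle g,y\rangle=1\Big\},$$
$$\kappa:=\inf\{-\langle Ax,y\rangle\mid x\in S,\ y\in T\}.$$

**Corollary 1.** *Assume* (A.1) *and* (A.2), *and let $\mathcal P$ and $\mathcal Q$ be nonempty. The common value in Theorem 1 is $1/\kappa$ if $\kappa>0$, and $+\infty$ otherwise.*

Proof: Let $r>0$. If $x\in S$ and $rx$ is feasible for (1) with cones $\alpha,\beta$, then any $y\in\beta\cap T$ gives $r\langle Ax,y\rangle+1\ge0$. So $\kappa\le1/r$ whenever $r$ is an objective value. Conversely, if $\kappa<1/r$, there are $x\in S$ and $y\in T$ with $\langle A^*(ry)+f,x\rangle>0$. By Lemma 1, $ry$ is feasible for one of the programs (2), so $r$ is an objective value. q.e.d.

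We now compare the two proofs of the equality. Oettli and Yamasaki take optimal solutions of (1) and of its dual, show by a separate lemma that the first is nonzero, derive complementary slackness, and apply (A.1). To verify (B.1) and (B.2) they then impose a sign condition on $A$, prove a second lemma by separation, and invoke the duality theorems of Duffin [2] and Kretschmer [5].

The role of duality in that argument is to find a special $y$ for which $A^*y+f$ lies on the boundary of $-\alpha^+$. Lemma 1 makes the search unnecessary: every $y\in\beta$ with the right objective value will do. Since $x$ need not be optimal either, we obtain all objective values at once.

The gain lies mainly in the proof, since dropping (B.1) and (B.2) adds new cases only when the common value is infinite. Indeed, if it is finite, then $\kappa>0$, and (3) gives $A^*y\in\operatorname{int}(-\alpha^+)$ for all $\alpha\in\mathcal P$, $\beta\in\mathcal Q$ and $y\in\beta\setminus\{0\}$. This is the sign condition under which [8, Theorem 2], applied with $P=\alpha$ and $Q=\beta$, yields (B.1) and (B.2). We make no claim about [8, Theorem 3], which concerns a different problem with one cone governing both constraints.

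Finally we record what is borrowed. The setting, conditions (A.1) and (A.2), and the idea of keeping $y$ while changing the cone $\alpha$ come from [8], which was motivated by Ohtsuka's work on capacity [7]. Relation (4) is the usual computation behind weak duality. The description (3) is classical; see for instance [6]. Moving a point along an interior direction until it meets the boundary of a cone is also a standard device, familiar from Gerstewitz's scalarizing functional [4]. Reciprocal formulas like that of Corollary 1 are familiar from the link between linear programs and games; see Fuglede [3] for capacities and Dimou [1] for bases of cones. The contribution of this note is Lemma 1 and its use in place of duality. I know of no earlier proof of Theorem 1 along these lines.
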